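\documentclass[reqno]{amsart}
\usepackage[margin=1.4in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Wass}{\mathbb{W}}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title[Inertial dynamics with closed-loop distributions]{A short proof of exponential convergence for inertial dynamics with closed-loop distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

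\begin{abstract}
We give a short proof of the theorem of Ennaji, Fadili and Attouch on the exponential convergence of inertial dynamics with Hessian-driven damping under decision-dependent distributions. The Hessian damping is controlled by evaluating a concave function at the two ends of a segment. The proof is self-contained and gives a larger exponent under weaker conditions. Without Hessian damping, it reaches the sharp threshold for the sensitivity of the distributions. The corresponding primal-dual theorem follows from the same computation.
\end{abstract}

\maketitle

\section{Introduction}

In performative prediction \cite{PZMH,DX}, a decision $x$ changes the distribution $\mm_x$ of the data on which it is evaluated. Given a loss $f$ and a regularizer $g$, one looks for an \emph{equilibrium}, that is, a decision which is optimal for the distribution it produces:
\begin{equation}\label{eq:equilibrium}
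\bar x\in\operatorname*{argmin}_{x}\ \Ex_{\xi\sim\mm_{\bar x}}f(x,\xi)+g(x).
\end{equation}
For a fixed distribution, a minimizer can be approached by Polyak's heavy ball system \cite{Polyak}, or by its variant with Hessian-driven damping \cite{AABR}. For strongly convex objectives, exponential rates are proved in \cite{WRJ,Siegel} for the first system and in \cite{ACFR} for the second. Errors depending only on time are treated in \cite{AFK}.

Ennaji, Fadili and Attouch \cite{EFA} extended this analysis to \eqref{eq:equilibrium}, where the distribution moves with the trajectory. A related forward-backward system was later studied in \cite{SEF}. Our subject is the central result of \cite{EFA}, its Theorem~3, which gives exponential convergence of the system with Hessian damping. All numbers of statements in \cite{EFA} refer to the arXiv version.

\subsection{Statement of the problem}

Let $\cH$ be a real Hilbert space, $\Xi$ a complete separable metric space, and $(\mm_x)_{x\in\cH}$ a family of probability measures on $\Xi$. Write
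\[
f_{\mm}:=\Ex_{\xi\sim\mm}f(\cdot,\xi),\qquad G_{\mm}:=g+f_{\mm},\qquad F(x):=(\nabla G_{\mm_x})(x).
\]
Gradients are taken in the decision variable, with the measure held fixed. The hypotheses are those of \cite[Theorem~3]{EFA}, with positive constants $\beta,L,\tau,\mu$.

\begin{assumption}[Smoothness]\label{as:smooth}
The function $g$ is convex and has a Lipschitz gradient. Each $f(\cdot,\xi)$ is $C^1$, each map $\xi\mapsto\nabla f(x,\xi)$ is $\beta$-Lipschitz, and each $f_{\mm_x}$ is real-valued with an $L$-Lipschitz gradient.
\end{assumption}

\begin{assumption}[Lipschitz distributions]\label{as:lip}
$\Wass_1(\mm_x,\mm_y)\le\tau\|x-y\|$ for all $x,y\in\cH$.
\end{assumption}

\begin{assumption}[Strong convexity]\label{as:convex}
Each $G_{\mm_x}$ is $\mu$-strongly convex.
\end{assumption}

These assumptions are in force throughout. We set $\rho:=\beta\tau/\mu$ and $M:=L+\operatorname{Lip}(\nabla g)$. When $\rho<1$ there is a unique equilibrium $\bar x$ (Proposition~\ref{prop:wp}), and we put
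\[
G:=G_{\mm_{\bar x}},\qquad G^*:=G(\bar x)=\min G,\qquad \e_{\bar x}:=F-\nabla G_{\mm_{\bar x}}.
\]
For $\omega\ge0$, the system under study is
\begin{equation}\tag{ISEHD}\label{eq:system}
\ddot x+2\sqrt\mu\,\dot x+\nabla G(x)+\omega\frac{\dd}{\dd t}\nabla G(x)+\e_{\bar x}(x)+\omega\frac{\dd}{\dd t}\e_{\bar x}(x)=0,
\end{equation}
and its energy is
\begin{equation}\label{eq:energy}
\V:=G(x)-G^*+\tfrac12\|v\|^2,\qquad v:=\sqrt\mu\,(x-\bar x)+\dot x+\omega\nabla G(x).
\end{equation}
Theorem~3 of \cite{EFA} states that $\V(t)\le\V(t_0)e^{-\frac{\sqrt\mu}{4}(t-t_0)}$, with a matching integral estimate for the gradient, provided that
\begin{equation}\label{eq:old}
0\le\omega\le\min\Big(\frac1{2\sqrt\mu},\frac{\sqrt\mu}{2\sqrt2\,(2L+\beta\tau)}\Big)
\qquad\text{and}\qquad 16\rho^2+\omega<1.
\end{equation}

\subsection{Contributions and organization of the paper}

The proof in \cite{EFA}, the only one we know of, follows the scheme of \cite[Theorem~7]{ACFR}. It expands $\dot\V$ into the inner products of $x-\bar x$, $\dot x$ and $\nabla G(x)$, and reassembles $\V$ from them. It then splits $\V$ into parts, applies a weighted Young inequality, and tests the discriminant of the remaining quadratic form. The gradient estimate comes from a second differential inequality, for an auxiliary function.

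We keep the vector $w=v-\dot x$ in one piece. It enters $\dot\V$ through a concave function, and it runs along a segment as $\omega$ goes from $0$ to $1/\sqrt\mu$. Strong convexity bounds this function at both ends of the segment, and concavity gives the bound in between (Lemma~\ref{lem:chord}). This removes the expansion, the splitting, the choice of weights and the quadratic form. The auxiliary function is not needed either, since the gradient decays pointwise. Finally, the equilibrium and the trajectory are obtained from the Banach and Cauchy--Lipschitz theorems, without the theory of maximal monotone operators.

The concavity argument is the new ingredient. The energy \eqref{eq:energy} is that of \cite{ACFR}, and of \cite{WRJ,Siegel} when $\omega=0$. The perturbation $\e_{\bar x}$ and its bounds come from \cite{PZMH,DX,EFA}, and we reprove what we need. We use the polarization identity as Chen and Luo do in \cite[Lemma~2.1]{CL}. Their flow is unperturbed and, in our notation, has a factor $1+\omega\sqrt\mu$ in front of the gradient, so the term handled by Lemma~\ref{lem:chord} does not arise there.

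Section~\ref{sec:prelim} contains two elementary lemmas and Section~\ref{sec:main} proves the theorem. Section~\ref{sec:pd} deduces the primal-dual result \cite[Theorem~5]{EFA}. Section~\ref{sec:comments} discusses sharpness and corrects a factor in the first-order result \cite[Theorem~2]{EFA}.

\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Convex analysis}

A differentiable function $G$ is $\mu$-strongly convex if and only if
\begin{equation}\label{eq:sc}
G(z)\ge G(y)+\langle\nabla G(y),z-y\rangle+\tfrac\mu2\|z-y\|^2\qquad\text{for all }y,z\in\cH.
\end{equation}

\begin{lemma}\label{lem:chord}
Let $G$ satisfy \eqref{eq:sc}, with $\nabla G(\bar x)=0$. For $x\in\cH$, set
\[
D:=G(x)-G(\bar x),\quad u:=\sqrt\mu\,(x-\bar x),\quad q:=\frac{\nabla G(x)}{\sqrt\mu},\quad \psi(z):=\langle q,z\rangle-\tfrac12\|z\|^2.
\]
Then $\frac12\|u\|^2\le D$, and $\psi(u+sq)\ge(1-s)D$ for all $s\in[0,1]$.
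\end{lemma}

\begin{proof}
Applying \eqref{eq:sc} to $x$ and $\bar x$ in both orders gives
\[
\tfrac12\|u\|^2\le D\le\psi(u)\le\max\psi=\tfrac12\|q\|^2.
\]
Thus $\psi(u)\ge D$ and $\psi(u+q)=\frac12\|q\|^2-\frac12\|u\|^2\ge0$. These are the cases $s=0$ and $s=1$, and $\psi$ is concave.
\end{proof}

\subsection{Transportation distance}

The distance $\Wass_1(\mm,\mm')$ is the supremum of $|\Ex_{\mm}h-\Ex_{\mm'}h|$ over the $1$-Lipschitz functions $h:\Xi\to\R$. It is used through the following known bounds.

\begin{lemma}\label{lem:shift}
The map $F$ is Lipschitz, and $\langle F(x)-F(y),x-y\rangle\ge\mu(1-\rho)\|x-y\|^2$ for all $x,y\in\cH$. For any $\bar x\in\cH$, the map $\e_{\bar x}$ is $(2L+\beta\tau)$-Lipschitz and $\|\e_{\bar x}(x)\|\le\beta\tau\|x-\bar x\|$.
\end{lemma}

\begin{proof}
For $z,p\in\cH$, the function $\xi\mapsto f(z+p,\xi)-f(z,\xi)=\int_0^1\langle\nabla f(z+sp,\xi),p\rangle\,\dd s$ is $\beta\|p\|$-Lipschitz. By Assumption~\ref{as:lip}, $f_{\mm_x}-f_{\mm_y}$ is therefore $\beta\tau\|x-y\|$-Lipschitz, so
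\begin{equation}\label{eq:shift}
\|\nabla f_{\mm_x}(z)-\nabla f_{\mm_y}(z)\|\le\beta\tau\|x-y\|.
\end{equation}
Hence $F(x)-F(y)$ differs from $\nabla G_{\mm_x}(x)-\nabla G_{\mm_x}(y)$ by at most $\beta\tau\|x-y\|$ in norm. As $\nabla G_{\mm_x}$ is $M$-Lipschitz and $\mu$-strongly monotone, the claims on $F$ follow. In $\e_{\bar x}(x)=\nabla f_{\mm_x}(x)-\nabla f_{\mm_{\bar x}}(x)$, the first term is $(L+\beta\tau)$-Lipschitz for the same reason, and the second is $L$-Lipschitz. The last bound is a case of \eqref{eq:shift}.
\end{proof}

\section{The inertial system with Hessian damping}\label{sec:main}

\subsection{Well-posedness}

A solution of \eqref{eq:system} is a curve $x\in C^1([t_0,+\infty[;\cH)$, with $\dot x$ locally absolutely continuous, which satisfies the equation almost everywhere. The curves $\nabla G(x(\cdot))$ and $\e_{\bar x}(x(\cdot))$ are then locally Lipschitz, hence differentiable almost everywhere. The next proof combines Zarantonello's contraction argument \cite{Zar} with a first-order reformulation in the spirit of \cite{AABR}.

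\begin{proposition}\label{prop:wp}
If $\rho<1$, there is a unique equilibrium $\bar x$. For every $\omega\ge0$, the system \eqref{eq:system} has a unique solution with prescribed $x(t_0)$ and $\dot x(t_0)$.
\end{proposition}

\begin{proof}
By convexity, the equilibria are the zeros of $F$. For $\eta>0$, Lemma~\ref{lem:shift} gives
\[
\operatorname{Lip}(\mathrm{Id}-\eta F)^2\le1-2\eta\mu(1-\rho)+\eta^2\operatorname{Lip}(F)^2,
\]
which is less than $1$ for small $\eta$. By Banach's theorem, $F$ has exactly one zero. Since $\nabla G+\e_{\bar x}=F$, the substitution $y=\dot x+2\sqrt\mu\,x+\omega F(x)$ makes \eqref{eq:system} equivalent to
\[
\dot x=y-2\sqrt\mu\,x-\omega F(x),\qquad \dot y=-F(x).
\]
This vector field is globally Lipschitz, so the Cauchy--Lipschitz theorem applies.
\end{proof}

\subsection{Convergence properties}

We measure the Hessian damping by
\[
\delta:=\omega\max\Big(\sqrt\mu,\ \frac{2L+\beta\tau}{\sqrt\mu}\Big).
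\]

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:smooth}--\ref{as:convex}, suppose that $0<\lambda\le\sqrt\mu\,(1-\rho-\delta)$, and let $x$ be a solution of \eqref{eq:system}.
\begin{enumerate}
\item For all $t\ge t_0$,
\[
\frac\mu2\|x(t)-\bar x\|^2\le G(x(t))-G^*\le\V(t)\le\V(t_0)\,e^{-\lambda(t-t_0)}.
\]
\item There is $C>0$ such that, for all $t\ge t_0$,
\[
e^{-\sqrt\mu\,t}\int_{t_0}^te^{\sqrt\mu\,s}\|\nabla G(x(s))\|^2\,\dd s\le Ce^{-\lambda t}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Condition \eqref{eq:old} gives $\delta\le\frac12$ and $\rho<\frac14$, so it allows $\lambda=\sqrt\mu/4$. With this choice, Theorem~\ref{thm:main} is the full statement of \cite[Theorem~3]{EFA}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $D,u,q,\psi$ from Lemma~\ref{lem:chord} at the point $x(t)$, and put $w:=v-\dot x=u+\omega\sqrt\mu\,q$. The functions $v$ and $\V=D+\frac12\|v\|^2$ are locally absolutely continuous, and \eqref{eq:system} says that, almost everywhere,
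\[
\dot v=-\sqrt\mu\,(\dot x+q+r),\qquad\text{where }r:=\frac1{\sqrt\mu}\Big(\e_{\bar x}(x)+\omega\frac{\dd}{\dd t}\e_{\bar x}(x)\Big).
\]
Since $\dot D=\sqrt\mu\,\langle q,\dot x\rangle$ and $2\langle v,\dot x\rangle=\|v\|^2+\|\dot x\|^2-\|w\|^2$, we get
\begin{equation}\label{eq:identity}
\frac{\dot\V}{\sqrt\mu}=-\langle q,w\rangle-\langle v,\dot x\rangle-\langle v,r\rangle
=-\psi(w)-\tfrac12\big(\|v\|^2+\|\dot x\|^2\big)-\langle v,r\rangle.
\end{equation}
As $\omega\sqrt\mu\le\delta<1$, Lemma~\ref{lem:chord} gives $\psi(w)\ge(1-\delta)D$. Lemma~\ref{lem:shift} gives $\|r\|\le\rho\|u\|+\delta\|\dot x\|$. Using $ab\le\frac12(a^2+b^2)$ and $\frac12\|u\|^2\le D$, we obtain
\[
-\langle v,r\rangle\le\rho\V+\tfrac\delta2\big(\|v\|^2+\|\dot x\|^2\big).
\]
Therefore
\[
\frac{\dot\V}{\sqrt\mu}\le-(1-\delta)\big(\V+\tfrac12\|\dot x\|^2\big)+\rho\V\le-(1-\rho-\delta)\V.
\]
So $e^{\lambda t}\V(t)$ is nonincreasing. Together with $\frac12\|u\|^2\le D\le\V$, this proves (1).

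Since $\nabla G$ is $M$-Lipschitz and vanishes at $\bar x$, (1) yields
\[
\|\nabla G(x(s))\|^2\le\frac{2M^2}{\mu}\,\V(t_0)\,e^{-\lambda(s-t_0)}.
\]
Multiplying by $e^{\sqrt\mu(s-t)}$ and integrating over $[t_0,t]$ gives (2), because $\lambda<\sqrt\mu$.
\end{proof}

By Assumption~\ref{as:lip}, the rate in (1) passes to the distributions.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, for all $t\ge t_0$,
\[
\Wass_1(\mm_{x(t)},\mm_{\bar x})\le\tau\sqrt{2\V(t_0)/\mu}\;e^{-\frac\lambda2(t-t_0)}.
\]
\end{corollary}

\section{Application: inertial primal-dual dynamics}\label{sec:pd}

Identity \eqref{eq:identity} is unaffected by a force orthogonal to $v$. This is the cancellation used for bilinear saddle point problems in \cite{CW,EFA}. Let $\bL$ be a bounded linear operator on $\cH$ with $\bL^*=-\bL$, and consider
\begin{equation}\label{eq:pd}
\ddot x+2\sqrt\mu\,\dot x+F(x)+\bL\Big(x+\frac{\dot x}{\sqrt\mu}\Big)=0.
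\end{equation}
This system is well posed by the Cauchy--Lipschitz theorem.

\begin{corollary}\label{cor:pd}
If $\rho<1$, then $F+\bL$ has a unique zero $\bar x$. Every solution of \eqref{eq:pd} satisfies the conclusions of Theorem~\ref{thm:main} with $G:=G_{\mm_{\bar x}}+\langle\bL\bar x,\cdot\rangle$, $\omega=0$ and $\lambda=\sqrt\mu\,(1-\rho)$.
\end{corollary}

\begin{proof}
The map $F+\bL$ is Lipschitz and $\mu(1-\rho)$-strongly monotone, so it has a unique zero, as in Proposition~\ref{prop:wp}. The function $G$ is $\mu$-strongly convex, and $\nabla G$ is $M$-Lipschitz and vanishes at $\bar x$. Equation \eqref{eq:pd} reads
\[
\ddot x+2\sqrt\mu\,\dot x+\nabla G(x)+\e_{\bar x}(x)+\frac1{\sqrt\mu}\bL v=0.
\]
Since $\langle v,\bL v\rangle=0$, identity \eqref{eq:identity} holds with $r=\e_{\bar x}(x)/\sqrt\mu$, and the rest of the proof is unchanged.
\end{proof}

In the saddle point problem of \cite[Section~6]{EFA}, $\cH=\cH_1\times\cH_2$ and $\Xi=\Xi_1\times\Xi_2$, which we equip with the metric $(d_1^2+d_2^2)^{1/2}$. The loss and the regularizer are sums of a primal and a dual part, $\mm_x$ is a product measure, and $\bL(x_1,x_2)=(K^*x_2,-Kx_1)$ for the coupling operator $K$. Our assumptions hold with the smaller of the two values of $\mu$ and the larger values of $\beta$ and $L$. Write $G_{\mm_{\bar x}}(x)=G_1(x_1)+G_2(x_2)$ and $\mathcal L(x_1,x_2):=G_1(x_1)+\langle Kx_1,x_2\rangle-G_2(x_2)$. Then
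\[
G(x)-G^*=\mathcal L(x_1,\bar x_2)-\mathcal L(\bar x_1,x_2)
\]
is the Lagrangian gap. Corollary~\ref{cor:pd} thus contains \cite[Theorem~5]{EFA}, which gives the exponent $\sqrt\mu/4$ for $\rho<\sqrt2/4$.

\section{Comments}\label{sec:comments}

\subsection*{Sharpness}
For $\omega=0$, Theorem~\ref{thm:main} covers all $\rho<1$, whereas \eqref{eq:old} requires $\rho<\frac14$. The range $\rho<1$ cannot be enlarged. Take
\begin{equation}\label{eq:example}
\cH=\Xi=\R,\qquad g(x)=\tfrac\mu2x^2,\qquad f(x,\xi)=-x\xi,
\end{equation}
and let $\mm_x$ be the Dirac mass at $\tau x$. Then $\beta=1$, $F(x)=\mu(1-\rho)x$, and $x(t)=e^{-\sqrt\mu(1-\sqrt\rho)t}$ solves \eqref{eq:system} with $\omega=0$ and $\bar x=0$. For $\rho\ge1$, it does not tend to $\bar x$. For $\rho<1$, its energy decays with exponent $2\sqrt\mu(1-\sqrt\rho)$. The ratio of this exponent to ours is $2/(1+\sqrt\rho)$, which tends to $1$ as $\rho\to1$.

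\subsection*{The discriminant step}
The proof in \cite{EFA} relies on the nonnegativity of
\[
\mu\big(\tfrac14-4\rho^2\big)X^2-\omega\sqrt\mu\,XY+\frac{\omega}{2\sqrt\mu}Y^2.
\]
For $\omega>0$, this is equivalent to $16\rho^2+2\omega\sqrt\mu\le1$. That inequality does not follow from \eqref{eq:old}, as the values $\mu=1$, $\beta\tau=\frac15$, $L=\omega=\frac14$ show. Our proof has no such step, and confirms the theorem on the whole range \eqref{eq:old}.

\subsection*{First-order dynamics}
Theorem~2 of \cite{EFA} concerns $\dot x+A(x)+B_{\mm_x}(x)\ni0$, where $A$ is maximal monotone, $B_{\mm}=\Ex_{\xi\sim\mm}B(\cdot,\xi)$, and $B$ is $\beta$-Lipschitz in $\xi$. In the strongly monotone case, it states that the distance $h:=\|x-\bar x\|$ to the equilibrium decays with exponent $2\mu(1-\rho)$. The factor $2$ must be removed: in example \eqref{eq:example} the equation is $\dot x=-\mu(1-\rho)x$.

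With this correction, the argument of \cite{EFA} is already short, and we only recall it. Suppose that $A+B_{\mm_{\bar x}}$ is uniformly monotone with a modulus $\phi$ such that $\phi(s)>\beta\tau s$ for $s>0$. The vector $\e:=B_{\mm_x}(x)-B_{\mm_{\bar x}}(x)$ has norm at most $\beta\tau h$, by Assumption~\ref{as:lip} applied to $\langle z,B(x,\cdot)\rangle$ with $\|z\|=1$. Along a strong solution, the pairs $(x,-\dot x-\e)$ and $(\bar x,0)$ lie in the graph of $A+B_{\mm_{\bar x}}$ for almost every $t$. Hence $\langle-\dot x-\e,x-\bar x\rangle\ge h\phi(h)$, and $h\dot h\le-h\,(\phi(h)-\beta\tau h)$. So $h$ is nonincreasing and, as long as $h(t)>0$,
\[
\int_{h(t)}^{h(t_0)}\frac{\dd s}{\phi(s)-\beta\tau s}\ge t-t_0.
\]
For $\phi(s)=\mu s$, this gives $h(t)\le h(t_0)e^{-\mu(1-\rho)(t-t_0)}$, with equality in example \eqref{eq:example}.

\end{document}
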